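# Subgraph Aggregation with Four Marks Determines Every Large Graph up to $n^{2-c}$ Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant Subgraph Aggregation Networks (ESAN) rest on the idea that graphs confused by message passing can usually be told apart through a bag of modified copies. This paper proves a worst-case, quantitative form of that idea. Consider the bag of all copies of a graph with an ordered 4-tuple of marked nodes, and run the 1-dimensional Weisfeiler–Leman (1-WL) test to convergence on each copy separately. We show that, for an absolute constant $c>0$ and all large $n$, at most $2^{n^{2-c}}$ graphs on $n$ nodes share the resulting representation. Thus only a polynomially small fraction of the adjacency bits is lost, under every input distribution, whereas 1-WL alone can lose almost all of them. The bound also holds for 6-WL. The main tool is a bound of the same form on the number of 0/1 matrices whose quadruples of rows have few intersection sizes. The constant $c$ is small, so the result is informative only for dense graphs.

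## 1 Introduction

Message-passing neural networks (MPNNs) are limited by the 1-WL test (Morris et al., 2019; Xu et al., 2019), and this limit can be severe. The regular graphs of a given degree near $n/2$ all receive the same representation, although it takes $(1-o(1))\binom n2$ bits to specify one of them.

Bevilacqua et al. (2022) introduced ESAN to recover such information. Their networks process a bag of subgraphs, possibly carrying a marked root. They proved separations for particular regular families, including circulant skip link graphs and a pair of strongly regular graphs. On the other hand, no fixed number of marks separates all graphs (Cai et al., 1992; Qian et al., 2022). Neither kind of result says how much information is recovered in general. **How many graphs can a subgraph aggregation network confuse with one another?**

**Approach.** We measure a test by the logarithm of the size of its largest equivalence class. This is the number of extra bits needed to recover an arbitrary input from its representation.

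When marking creates many colours, the representation reveals the adjacency matrix on a large subspace. The difficult graphs are the highly regular ones, on which marking creates few colours and the representation says almost nothing. We cannot classify these graphs, but we show that there are few of them.

**Main contributions.** (1) A proof that four ordered marks, with a 1-WL encoder run to convergence, lose at most $n^{2-c}$ bits on graphs with $n$ nodes, for all large $n$. (2) A counting theorem for 0/1 matrices with few quadruple intersection sizes. (3) A proof that the same saving with one or two marks would bound the number of Hadamard matrices of order $q$ by $2^{O(q^{2-c})}$.

## 2 Information loss in subgraph aggregation

**Setup and overview.** Graphs are simple and undirected, have node set $[n]$, and carry no input features. The adjacency matrix is $A$, and its rows are $a_v$. The *loss* of a test is the base-2 logarithm of the largest number of graphs on $[n]$ that receive the same output. We count labelled graphs, so upper bounds also hold for isomorphism types.

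### 2.1 The bag encoder

A policy maps a graph to a bag (multiset) of node-coloured graphs. The DS-WL test of Bevilacqua et al. runs 1-WL to convergence on each member of the bag and returns the multiset of results. Its neural counterpart, DS-GNN, applies one MPNN to all members and then a set encoder. For each $n$, a DS-GNN with enough layers and injective aggregations is as powerful as DS-WL on graphs with $n$ nodes. The variant DSS-WL shares information across the bag and is at least as powerful as DS-WL.

### 2.2 Marking policies

The policy $\mathrm M_k$ produces one copy of the graph for each tuple $(t_1,\dots,t_k)\in[n]^k$. In that copy, node $y$ has initial colour $\{i:t_i=y\}$. On connected graphs, $\mathrm M_1$ is the depth-$n$ EGO+ policy of Bevilacqua et al. Ordered tuples were studied by Qian et al. (2022).

Each mark uses one logical variable, and 1-WL uses two more. Hence DS-WL with $\mathrm M_k$ is at most as powerful as $(k+2)$-WL, in the numbering where 3-WL is the folklore 2-dimensional test.

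### 2.3 Related work

Earlier results fall into three groups.

(1) *Comparisons and counterexamples.* Frasca et al. (2022), Qian et al. (2022) and Zhang et al. (2023) locate subgraph networks in the WL hierarchy. Every fixed level is incomplete (Cai et al., 1992), even on strongly regular graphs (arXiv:2612.27922, Corollary 3.5).

(2) *Typical inputs.* Colour refinement identifies almost all graphs (Babai et al., 1980). After any nontrivial initial colouring, it separates all nodes of almost all dense regular graphs (Isaev et al., 2026). These results do not bound the sizes of the exceptional classes.

(3) *Counting regular structures.* Ferber, Jain and Zhao (2018) bound the number of Hadamard matrices of order $q$ by $2^{(1-c)q^2/2}$. This is the closest earlier counting problem, as Proposition 2 explains. We know of no earlier polynomial saving in the loss for any fixed number of marks or any fixed WL dimension.

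Several ideas in the proof have precedents. Removing correlations at a small cost in entropy is the theme of Raghavendra and Tan (2012) and Eldan (2020). Property (iii) of Lemma 1 is a form of the entropic independence of Anari et al. (2022). The Gaussian perturbation in Lemma 3 is inspired by Latała (2006), and the use of a positive kernel in Lemma 2 resembles Delsarte's method. Chakrabarti and Regev (2012) and Rao and Yehudayoff (2022) prove anti-concentration for inner products of vectors drawn from very large sets. Lemma 2 instead assumes stability of the first two moments.

## 3 Theoretical analysis

This section states the results and explains the argument. Proofs are in Appendices B–D.

### 3.1 A polynomial saving with four marks

**Theorem 1 (Four marks lose at most $n^{2-c}$ bits).** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$, every equivalence class of DS-WL with policy $\mathrm M_4$ contains at most $2^{n^{2-c}}$ graphs on $[n]$.*

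The same bound follows for DSS-WL with $\mathrm M_4$ and for 6-WL. Since it covers every class, it needs no model of the data.

**Corollary 1 (Distribution-free guarantees).** *For all sufficiently large $n$, there is a DS-GNN $F$ with policy $\mathrm M_4$ and an MPNN encoder such that:*

1. *for every random graph $G$ on $[n]$, the conditional entropy of $G$ given $F(G)$ is at most $n^{2-c}$ bits;*
2. *for every nonempty family $\mathcal F$ of graphs on $[n]$, two independent uniform members of $\mathcal F$ are separated by $F$ with probability at least $1-2^{n^{2-c}}/|\mathcal F|$.*

### 3.2 Matrices with few intersection sizes

For a 0/1 matrix with $n$ columns and rows $a_v$, $v\in R$, define
$$T(u,v,w,x)=\sum_{i=1}^n a_u(i)\,a_v(i)\,a_w(i)\,a_x(i).$$
Call the matrix *$\lambda$-coarse* if, for all $u,v,w\in R$, the function $x\mapsto T(u,v,w,x)$ takes at most $\lambda^{19}$ values outside some set of at most $n/\lambda^7$ rows. The values and the exceptional set may depend on $u,v,w$ and on the matrix.

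**Theorem 2 (Coarse matrices are rare).** *There is an absolute constant $\varepsilon\in(0,1/2000]$ such that the following holds for all sufficiently large $n$, with $\lambda=n^\varepsilon$. For every row set $R$ with $|R|\le n$, at most $\exp(3n^2/\sqrt\lambda)$ matrices are $\lambda$-coarse.*

Theorem 1 reduces to Theorem 2. Three marks let each node $x$ compute $T(u,v,w,x)$. The fourth is used to show that the rows which cannot be described cheaply from the DS-WL output form a coarse matrix.

Theorem 2 rests on two lemmas. From here on logarithms are natural. We write $H$ for entropy, $I$ for mutual information, $D$ for relative entropy, $\circ$ for the entrywise product, and $\bar X=X-\mathbb EX$.

**Definition 1.** A random vector $X\in\{0,1\}^n$ with law $\mu$ and covariance $\Sigma$ is *$\lambda$-regular* if, for every distribution $\nu$ with $\kappa=D(\nu\|\mu)<\infty$,
$$|\mathbb E_\nu\bar X|^2\le\lambda\kappa,\qquad \|\mathbb E_\nu\bar X\bar X^\top-\Sigma\|_F\le\lambda^3(1+\kappa).$$
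Here $\bar X$ is always centred at the mean under $\mu$.

**Lemma 1 (Regularization).** *Let $\mathcal A$ be a nonempty set of 0/1 matrices with row set $R$ and $n$ columns, where $|R|\le n$. For every $\lambda\ge5$ there is a random matrix $A\in\mathcal A$ such that:*

*(i) $H(A)\ge\log|\mathcal A|-2n^2/\lambda$;*

*(ii) every row $a_v$ is $\lambda$-regular;*

*(iii) $\sum_{v\in R}I(a_v;Z)\le\lambda H(Z)$ for every function $Z$ of $A$.*

**Lemma 2 (Products of regular vectors are smooth).** *There are absolute constants $\varepsilon_0,C_0>0$ such that the following holds for all sufficiently large $n$, with $L=n^{\varepsilon_0}$. Let $X,Y$ be independent and $L$-regular, with covariances $\Sigma_X,\Sigma_Y$. If $d\in\mathbb R^n$ and $\|d\|_\infty\le L/\sqrt n$, then*
$$\mathbb E_Y\big|\mathbb E_X e^{\mathrm i\langle d\circ Y,X\rangle}\big|\le C_0\exp\big(-\tfrac12 d^\top(\Sigma_X\circ\Sigma_Y)d\big).$$

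The lemmas combine as follows. Reveal $2m$ rows $a_{u_i},a_{v_j}$ of a regularized coarse matrix. By Lemma 1, the information they carry about two further rows is linear in $m$. Their products $a_{u_i}\circ a_{v_j}$, however, impose about $m^2$ constraints on those two rows. If the rows have appreciable variance, Lemma 2 shows that meeting the constraints requires information quadratic in $m$. Taking $m$ to be a small power of $n$ gives a contradiction.

### 3.3 The role of design choices

**Marks matter.** Unmarked ego-networks give no guarantee of this kind.

**Proposition 1.** *The loss of 1-WL is $\binom n2-O(n\log n)$. The same holds for DS-WL with the unmarked EGO policy of any depth at least two.*

**Fewer marks would count Hadamard matrices.** The argument above needs more constraints than revealed rows. Orthogonality gives a new row only one constraint per revealed row, and two marks may see nothing beyond orthogonality.

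**Proposition 2.** *Let $q\ge4$ and $k\in\{1,2\}$. Some class of DS-WL with $\mathrm M_k$ on $4q$ nodes has at least as many members as there are Hadamard matrices of order $q$.*

## 4 Conclusion

A fixed policy with a polynomial-size bag and a 1-WL encoder retains all but a polynomially small fraction of the adjacency bits of every large graph. The result has clear limitations. The exponent $c$ is very small, the bag has $n^4$ members, the number of layers may grow with $n$, and no efficient decoder is given. Three questions are left open here. (1) Do three marks, or a policy that only deletes nodes or edges, give a polynomial saving? (2) Do constantly many layers suffice? (3) For each $\eta>0$, does some fixed number of marks reduce the loss to $n^{1+\eta}$?

## References

- N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. STOC, 2022.
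- L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. SIAM J. Comput., 1980.
- B. Bevilacqua, F. Frasca, D. Lim, B. Srinivasan, C. Cai, G. Balamurugan, M. Bronstein, H. Maron. Equivariant subgraph aggregation networks. ICLR, 2022.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.
- A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. SIAM J. Comput., 2012.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Related Fields, 2020.
- A. Ferber, V. Jain, Y. Zhao. On the number of Hadamard matrices via anti-concentration. arXiv:1808.07222, 2018.
- F. Frasca, B. Bevilacqua, M. Bronstein, H. Maron. Understanding and extending subgraph GNNs by rethinking their symmetries. NeurIPS, 2022.
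- M. Isaev, T. Makai, B. McKay, P. Prałat, J. Tan, M. Zhukovskii. Canonical labelling of random regular graphs. arXiv:2602.17567, 2026.
- R. Latała. Estimates of moments and tails of Gaussian chaoses. Ann. Probab., 2006.
- B. McKay, N. Wormald. Asymptotic enumeration by degree sequence of graphs of high degree. European J. Combin., 1990.
- C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI, 2019.
- C. Qian, G. Rattan, F. Geerts, C. Morris, M. Niepert. Ordered subgraph aggregation networks. NeurIPS, 2022.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
- A. Rao, A. Yehudayoff. Anticoncentration and the exact gap-Hamming problem. SIAM J. Discrete Math., 2022.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.
- B. Zhang, G. Feng, Y. Du, D. He, L. Wang. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests. ICML, 2023.
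- *A tight dimension bound for counting Weisfeiler-Leman on finite groups.* arXiv:2612.27922, 2026.

## A Background

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\langle M,N\rangle=\operatorname{tr}M^\top N$. The letter $g$ denotes a standard Gaussian vector independent of everything else. We use these standard facts.

- **(F1)** $\log\mathbb E_\mu e^f=\max_\nu\{\mathbb E_\nu f-D(\nu\|\mu)\}$.
- **(F2)** $\mathbb E_ZD(\mathrm{law}(X\mid Z)\|\mu)=I(X;Z)+D(\mathrm{law}(X)\|\mu)$.
- **(F3)** $D(P\|Q)\ge P(\mathcal E)\log(1/Q(\mathcal E))-\log2$ for every event $\mathcal E$.
- **(F4)** $I(Y;Y+\sqrt s\,g)\le\mathbb E|Y|^2/(2s)$.
- **(F5)** $\mathbb E\,h(g)e^{\langle u,g\rangle-|u|^2/2}=\mathbb E\,h(g+u)$.
- **(F6)** (Schur) If $M,N$ are positive semidefinite, so is $M\circ N$, and $\|M\circ N\|\le\|N\|\max_iM_{ii}$.
- **(F7)** (Mehler) Write $e^{xz-\sigma z^2/2}=\sum_kh_k(x)z^k$, with $\sigma\ge0$. If $t>0$ and $t\sigma<1$, then
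$$\sum_kt^kk!\,h_k(x)h_k(x')=\frac1{\sqrt{1-t^2\sigma^2}}\exp\frac{txx'-t^2\sigma(x^2+x'^2)/2}{1-t^2\sigma^2}.$$

Let $X$ be $\lambda$-regular with $\lambda\ge1$. Always $|\bar X|^2\le n$. The first condition of Definition 1 and (F1) give
$$\mathbb Ee^{\langle u,\bar X\rangle}\le e^{\lambda|u|^2/4},\qquad\text{and hence}\qquad\|\Sigma\|\le\lambda/2.\tag{1}$$
The second condition and (F1) give
$$\mathbb E\exp\big(\bar X^\top N\bar X-\langle N,\Sigma\rangle\big)\le e\qquad\text{if }\|N\|_F\le\lambda^{-3}.\tag{2}$$
The second condition and (1) give, for every unit vector $u$,
$$\mathbb E_\nu\langle u,\bar X\rangle^2\le2\lambda^3\big(1+D(\nu\|\mu)\big).\tag{3}$$

## B Proofs for Section 3.2

### B.1 Regularization

**Proof of Lemma 1.** For a distribution $\nu$ on $\{0,1\}^n$ with covariance $\Sigma'$, put
$$\Psi(\nu)=H(\nu)+\operatorname{tr}\Sigma'+\log\det(\mathrm{Id}+\Sigma').$$
This lies in $[0,2n]$, because $\log\det(\mathrm{Id}+\Sigma')\le\operatorname{tr}\Sigma'\le n/4$. For a distribution $Q$ on $\mathcal A$ with row marginals $Q_v$, put
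$$\Phi(Q)=\lambda H(Q)-\sum_v\Psi(Q_v).$$
Let $P$ maximize $\Phi$, and let $A\sim P$. Comparison with the uniform distribution proves (i).

Let $m_v,\Sigma_v$ be the mean and covariance of $P_v$, and let $B_v=(\mathrm{Id}+\Sigma_v)^{-1}$. On the support of $P_v$ define
$$\ell_v(a)=-\log P_v(a)+(a-m_v)^\top(\mathrm{Id}+B_v)(a-m_v)+\operatorname{tr}B_v-n-\log\det B_v.$$
Suppose $\nu\ll P_v$ has mean $m_v+b$ and covariance $\Sigma'$. Let $\rho_i>-1$ be the eigenvalues of $B_v^{1/2}(\Sigma'-\Sigma_v)B_v^{1/2}$. Expanding gives
$$\Delta_v(\nu):=\mathbb E_\nu\ell_v-\Psi(\nu)=D(\nu\|P_v)+|b|^2+b^\top B_vb+\sum_i\big(\rho_i-\log(1+\rho_i)\big).$$
Every term is nonnegative, and all vanish at $\nu=P_v$.

Put $\ell(A)=\sum_v\ell_v(a_v)$. For $Q\ll P$,
$$\Phi(Q)=\lambda H(Q)-\mathbb E_Q\ell+\sum_v\Delta_v(Q_v).$$
So $P$ also maximizes $\lambda H(Q)-\mathbb E_Q\ell$ over $Q\ll P$. It is therefore proportional to $e^{-\ell/\lambda}$ on its support, and
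$$\lambda H(Q)-\mathbb E_Q\ell=\Phi(P)-\lambda D(Q\|P).$$
Since $\Phi(Q)\le\Phi(P)$,
$$\sum_v\Delta_v(Q_v)\le\lambda D(Q\|P).\tag{4}$$
Apply (4) to $Q=P(\cdot\mid Z=z)$, keep only the terms $D(Q_v\|P_v)$, and average over $z$. This proves (iii).

For (ii), fix $v$ and $\nu\ll P_v$. Let $Q(A)=P(A)\nu(a_v)/P_v(a_v)$. Then $Q_v=\nu$ and $D(Q\|P)=\kappa:=D(\nu\|P_v)$. By (4), $|b|^2\le\lambda\kappa$. This is the first regularity condition, and it implies $\|\Sigma_v\|\le\lambda/2$ by (1).

Let $r^2=\sum_i\rho_i^2$. Since $\rho-\log(1+\rho)\ge\rho^2/(2+2|\rho|)$, inequality (4) gives $r^2/(2+2r)\le\lambda\kappa$. Hence $r\le1+4\lambda\kappa$, and
$$\|\Sigma'+bb^\top-\Sigma_v\|_F\le(1+\lambda/2)r+\lambda\kappa\le\lambda^3(1+\kappa).\qquad\blacksquare$$

### B.2 Smoothness

In this subsection $L=n^{\varepsilon_0}$. The notation $O^*(f)$ means a quantity of absolute value at most $L^Cf$ for large $n$, where $C$ is absolute and does not depend on $\varepsilon_0$. Finitely many such constants occur, and $\varepsilon_0$ is chosen small in terms of them.

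We first bound the moment generating function of the inner product of two copies of a regular vector. The exact constant $1/2$ is essential.

**Lemma 3.** *Let $X,X'$ be independent copies of an $L$-regular vector with covariance $\Sigma$, and put $\tau=\|\Sigma\|_F^2$. If $\varepsilon_0$ is small enough and $n$ is large, then for $0\le t\le2L^3/\sqrt n$,*
$$\Lambda(t):=\log\mathbb Ee^{t\langle\bar X,\bar X'\rangle}\le t^2\tau/2+1.$$

**Proof.** Translate so that $X$ has mean zero, and call its law $\mu$. Put $s=n^{-3/4}$. Note that $\tau=O^*(n)$.

*Step 1: tilted distributions.* Let $\varphi(y)=\mathbb Ee^{\langle X,y\rangle}\ge1$. Fix $y$ with $|y|\le2L^3$. Let $\mu_y$ have density $e^{\langle x,y\rangle}/\varphi(y)$ with respect to $\mu$, mean $\beta(y)$, and second moment matrix $S_y$. Then $\kappa=D(\mu_y\|\mu)$ satisfies
$$\kappa\le\langle y,\beta(y)\rangle\le|y|\sqrt{L\kappa}.$$
Thus $\kappa=O^*(1)$, and regularity gives
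$$|\beta(y)|=O^*(1),\qquad\|S_y-\Sigma\|_F=O^*(1).\tag{5}$$

Let $X_1,X_2$ be independent with law $\mu_y$, and put $\xi=\langle X_1,X_2\rangle$. By (1), $\mathbb Ee^{\langle u,X_1\rangle}\le\varphi(y+u)\le e^{L^8}$ whenever $|u|\le1$. Take $u=\pm X_2/\sqrt n$ and apply Jensen's inequality to obtain $\mathbb E\exp(\pm\xi/(L^8\sqrt n))\le e$. Since $4s\le1/(L^8\sqrt n)$, Cauchy–Schwarz gives
$$\mathbb E|\xi|^ke^{2s|\xi|}=O^*(n^{k/2})\qquad(0\le k\le3).\tag{6}$$

*Step 2: estimating $\beta(y)-\Sigma y$ from a noisy copy of $y$.* Define
$$b(z)=\mathbb E_\mu\big[(X-\Sigma z+s\Sigma X)\,e^{\langle X,z\rangle-s|X|^2/2}\big],\qquad r=\frac{b(y+\sqrt s\,g)}{\varphi(y)}.$$
By (F5) with shift $\sqrt sX$,
$$\mathbb E_g\,r=\beta(y)-\Sigma y.\tag{7}$$
By (F5) with shift $\sqrt s(X_1+X_2)$,
$$\mathbb E_g|r|^2=\mathbb E\,e^{s\xi}\Big(\langle X_1-\Sigma y-s\Sigma X_2,\ X_2-\Sigma y-s\Sigma X_1\rangle+s\tau\Big).$$
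The expression in parentheses equals $\xi+s\zeta+\zeta'$, where
$$\zeta=\tau-X_1^\top\Sigma X_1-X_2^\top\Sigma X_2,$$
$$\zeta'=|\Sigma y|^2-\langle\Sigma y,(\mathrm{Id}-s\Sigma)(X_1+X_2)\rangle+s^2\langle\Sigma X_1,\Sigma X_2\rangle.$$

Here $\zeta=O^*(n)$ pointwise, and $\mathbb E\zeta'^2=O^*(1)$ by (5). Also by (5), both $\|S_y\|_F^2$ and $\langle\Sigma,S_y\rangle$ equal $\tau+O^*(\sqrt n)$. Taylor's formula, (6) and the identity $s^2n^{3/2}=1$ now give
$$\begin{aligned}
\mathbb Ee^{s\xi}\xi&=|\beta(y)|^2+s\|S_y\|_F^2+O^*(1)=s\tau+O^*(1),\\
\mathbb Ee^{s\xi}s\zeta&=s\big(\tau-2\langle\Sigma,S_y\rangle\big)+O^*(1)=-s\tau+O^*(1).
\end{aligned}$$
Cauchy–Schwarz gives $\mathbb Ee^{s\xi}\zeta'=O^*(1)$. The leading terms cancel, so uniformly in $y$,
$$\mathbb E_g|r|^2=O^*(1).\tag{8}$$

*Step 3: differentiating $\Lambda$.* Let $Y$ have the law $\nu$ with density $\varphi(tx)e^{-\Lambda(t)}$ with respect to $\mu$. Since $\Lambda\ge0$, inequality (1) gives $D(\nu\|\mu)=O^*(1)$. Define $r$ as above with $y=tY$, which has norm at most $2L^3$. By (7),
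$$\Lambda'(t)=\mathbb E\langle\beta(tY),Y\rangle=t\,\mathbb EY^\top\Sigma Y+\mathbb E\langle r,Y\rangle.$$
By regularity, the first term is $t\tau+O^*(1)$.

Put $Z=tY+\sqrt s\,g$. The vector $r$ is a positive multiple of $b(Z)$. So $r=|r|\,u(Z)$ for a unit vector depending only on $Z$. Apply (3) conditionally on $Z$, and then (F2) and (F4):
$$\mathbb E\langle u(Z),Y\rangle^2\le2L^3\Big(1+\frac{t^2n}{2s}+D(\nu\|\mu)\Big)=O^*(n^{3/4}).$$
With (8) and Cauchy–Schwarz, this gives $\Lambda'(t)=t\tau+O^*(n^{3/8})$. Integrating from $0$ yields $\Lambda(t)=t^2\tau/2+O^*(n^{-1/8})$. $\blacksquare$

**Proof of Lemma 2.** Write $\Sigma=\Sigma_X$ and $\tau=\|\Sigma\|_F^2$, and put
$$t=L^3/\sqrt n,\qquad y=d\circ\bar Y,\qquad\omega=d^\top(\Sigma_X\circ\Sigma_Y)d=\mathbb E\,y^\top\Sigma y.$$
Let $f(X)=e^{\mathrm i\langle d\circ\mathbb EY,\bar X\rangle}$, and consider the entire function
$$F(z)=\mathbb E\,f(X)\exp\big(\bar X^\top z-z^\top\Sigma z/2\big)=\sum_\alpha F_\alpha z^\alpha.$$
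The power series is taken in an orthonormal eigenbasis of $\Sigma$. We have
$$\big|\mathbb E_Xe^{\mathrm i\langle d\circ Y,X\rangle}\big|=\psi(Y)F(\mathrm iy)$$
for a complex function $\psi$ with $|\psi(Y)|=e^{-y^\top\Sigma y/2}$. By Cauchy–Schwarz over $\alpha$,
$$|\mathbb E\,\psi(Y)F(\mathrm iy)|^2\le\Big(\sum_\alpha t^{|\alpha|}\alpha!\,|F_\alpha|^2\Big)\Big(\sum_\alpha\frac{|\mathbb E\,\psi(Y)y^\alpha|^2}{t^{|\alpha|}\alpha!}\Big).\tag{9}$$
Primes below denote independent copies.

*The first factor of (9) is bounded.* Apply (F7) in each coordinate. The factor equals $\mathbb Ef(X)\overline{f(X')}K(\bar X,\bar X')$, where $K$ is the product of the Mehler kernels. Since $K>0$ and $|f|=1$, it is at most $\mathbb EK$.

For $|x|^2,|x'|^2\le n$, expanding (F7) gives
$$\log K(x,x')=t\langle x,x'\rangle-\tfrac{t^2}2\big(x^\top\Sigma x+x'^\top\Sigma x'\big)+\tfrac{t^2}2\tau+O^*(n^{-1/2}).$$
Hence $K(x,x')\le2e^{-t^2\tau/2}e^{t\langle x,x'\rangle}h(x)h(x')$, where $h(x)=\exp(-t^2(x^\top\Sigma x-\tau)/2)$. Put $\eta=n^{-1/4}$. Hölder's inequality gives
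$$\mathbb EK\le2e^{-t^2\tau/2}\Big(\mathbb Ee^{t\langle\bar X,\bar X'\rangle/(1-\eta)}\Big)^{1-\eta}\Big(\mathbb Eh(\bar X)^{1/\eta}\Big)^{2\eta}.$$
The last expectation is at most $e$ by (2), because $\|t^2\Sigma/(2\eta)\|_F=O^*(n^{-1/4})$. Lemma 3 bounds the other one. Therefore
$$\mathbb EK\le2\exp\Big(\frac{\eta t^2\tau}{2(1-\eta)}+1+2\eta\Big)=O(1).$$

*The second factor of (9) is $O(e^{-\omega})$.* It equals
$$\mathbb E\,\psi(Y)\overline{\psi(Y')}e^{\langle y,y'\rangle/t}\le\big(\mathbb Ee^{-y^\top\Sigma y}\big)\big(\mathbb Ee^{2\langle y,y'\rangle/t}\big)^{1/2}.$$
The matrix $\operatorname{diag}(d)\Sigma\operatorname{diag}(d)$ has Frobenius norm $O^*(n^{-1/2})$. So (2) bounds the first expectation on the right by $e^{1-\omega}$. Conditioning on $Y'$ and using (1) bounds the second by $\exp(L^5/(nt^2))\le e$. Taking square roots in (9) completes the proof. $\blacksquare$

### B.3 Proof of Theorem 2

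Take $\varepsilon=\min(\varepsilon_0/200,\,1/2000)$. Apply Lemma 1 to the set $\mathcal A$ of $\lambda$-coarse matrices, which contains the zero matrix. Let $\mu_v,\Sigma_v$ be the law and covariance of $a_v$. We will show that
$$\sum_v\operatorname{tr}\Sigma_v\le n^2/\lambda.\tag{10}$$
The entropy of a bit is at most twice its standard deviation. So (10), subadditivity and Cauchy–Schwarz give $H(A)\le2n^2/\sqrt\lambda$, and the theorem follows from Lemma 1(i).

Suppose that (10) fails. Then $|R|\ge n/\lambda$. If $Z$ consists of $k$ specified rows, Lemma 1(iii) gives
$$\frac1{|R|}\sum_{y\in R}I(a_y;Z)\le\lambda^2k.\tag{11}$$
Set
$$\delta=\lambda^{-30},\quad m=\lceil\lambda^{63}\rceil,\quad p=\lceil\delta m^2/2\rceil,\quad J=\lceil20/\delta\rceil,\quad\theta=\lambda^{54}/\sqrt n.$$

*Step 1: many quadruples have large variance and a repeated intersection size.* Define
$$\Gamma(u,v,w,x)=\mathbf1^\top(\Sigma_u\circ\Sigma_v\circ\Sigma_w\circ\Sigma_x)\mathbf1.$$
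By (F6), $0\le\Gamma\le\lambda n$. Call a quadruple *good* if $\Gamma\ge n/(2\lambda^4)$. Let $\Sigma^*$ be the average of the $\Sigma_v$, so that $\operatorname{tr}\Sigma^*\ge n/\lambda$. For independent uniform indices,
$$\mathbb E\Gamma=\sum_{i,j}(\Sigma^*_{ij})^4\ge\sum_i(\Sigma^*_{ii})^4\ge n/\lambda^4.$$
Hence a uniform quadruple is good with probability at least $1/(2\lambda^5)$.

Fix any matrix in $\mathcal A$. For each $u,v,w$, let $\gamma$ be the fraction of $x\in R$ that make the quadruple good and avoid the exceptional set in the definition of coarseness. Then
$$\mathbb E\gamma\ge1/(2\lambda^5)-\lambda^{-6}\ge1/(4\lambda^5).$$
These $x$ give at most $\lambda^{19}$ values of $T$. So, for a further independent uniform index $x'$,
$$\Pr\big[(u,v,w,x)\text{ is good and }T(u,v,w,x)=T(u,v,w,x')\big]\ge\lambda^{-19}\mathbb E\gamma^2\ge\delta.\tag{12}$$

*Step 2: two experiments.* Choose $u_1,\dots,u_m,v_1,\dots,v_m,x',w,x$ uniformly from $R$, independently of each other and of $A$. Let $Z$ consist of the rows $a_{u_i}$, $a_{v_j}$ and $a_{x'}$. Consider two joint laws of the indices, $Z$, and vectors $X,Y$.

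- Under $P$, let $Y=a_w$ and $X=a_x$.
- Under $Q$, draw $Y\sim\mu_w$ and $X\sim\mu_x$ independently of each other and of $Z$, given the indices.

By the chain rule and (11), averaging over the indices,
$$D(P\|Q)=\mathbb E\big[I(a_w;Z)+I(a_x;Z,a_w)\big]\le\lambda^2(4m+3).\tag{13}$$

Put $M=\Sigma_w\circ\Sigma_x$, so that $\|M\|\le\lambda$. For $e=(i,j)\in[m]^2$ define
$$f_e=a_{u_i}\circ a_{v_j},\qquad f^*_e=\bar a_{u_i}\circ\bar a_{v_j},\qquad z_e=\langle f_e\circ Y,\ X-a_{x'}\rangle.$$
Write $\Gamma_e=\Gamma(u_i,v_j,w,x)$, and call $e$ good if this quadruple is good.

*Step 3: the good vectors $f_e$ are robustly independent.* Let $\mathcal N$ be the event that
$$\big|f_e^{*\top}Mf_{e'}-\mathbf1_{e=e'}\Gamma_e\big|\le n^{2/3}\qquad\text{for all }e,e'\in[m]^2.$$
It depends only on the indices and $Z$. We claim that $P(\mathcal N)\ge1-\delta/4$.

Let $y$ be one of the sampled indices. Let $Z_0$ consist of the rows at up to three other positions in the list of indices. Suppose that a vector $b$ and a matrix $N$ are functions of the indices and $Z_0$, with $|b|,\|N\|_F\le\lambda\sqrt n$. Then
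$$\mathbb E\big|\langle\bar a_y,b\rangle+\bar a_y^\top N\bar a_y-\langle\Sigma_y,N\rangle\big|\le2\lambda^7\sqrt n.\tag{14}$$
To prove this, fix the indices and condition on $Z_0$ and on one bit giving the sign of the expression. By (F2), the conditional law of $a_y$ has average divergence at most $I(a_y;Z_0)+1$ from $\mu_y$. Regularity bounds the expectation by $2\lambda^4\sqrt n\,(2+I(a_y;Z_0))$. Now average over $y$ using (11).

If $e=(i,j)$ and $e'=(i',j')$ with $i\ne i'$, apply (14) with $y=u_i$, $b=\bar a_{v_j}\circ(Mf_{e'})$ and $N=0$. The case $j\ne j'$ is symmetric.

If $e=e'$, write $u=u_i$ and $v=v_j$. Apply (14) with $y=u$, $N=\operatorname{diag}(\bar a_v)M\operatorname{diag}(a_v)$ and $b=N\,\mathbb Ea_u$. This replaces $f_e^{*\top}Mf_e$ by $\bar a_v^\top(\Sigma_u\circ M)a_v$. Apply it again with $y=v$, $N=\Sigma_u\circ M$ and $b=N\,\mathbb Ea_v$. This replaces the latter by $\Gamma_e$.

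In all cases the expected error is at most $4\lambda^7\sqrt n$. By Markov's inequality, $\mathcal N$ fails with probability at most $4m^4\lambda^7n^{-1/6}\le\delta/4$, as claimed.

Now assume $\mathcal N$. Let $d=\sum_ek_ef_e$, where $(k_e)$ is a nonzero integer vector supported on good pairs. For a pair $e$ maximizing $|k_e|$,
$$|f_e^{*\top}Md|\ge|k_e|\big(\Gamma_e-m^2n^{2/3}\big)\ge n/(4\lambda^4).$$
Since $M$ is positive semidefinite and $f_e^{*\top}Mf^*_e\le\lambda n$, Cauchy–Schwarz gives
$$d^\top Md\ge n/\lambda^{10}.\tag{15}$$

*Step 4: an event separating the experiments.* Let $\mathcal E$ be the event that $\mathcal N$ holds and at least $p$ good pairs have $z_e=0$.

Under $P$, we have $z_e=T(u_i,v_j,w,x)-T(u_i,v_j,w,x')$. By (12), the number of good pairs with $z_e=0$ has mean at least $\delta m^2$. It never exceeds $m^2$, so it is at least $p$ with probability at least $\delta/2$. Hence $P(\mathcal E)\ge\delta/4$.

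Under $Q$, fix indices and $Z$ satisfying $\mathcal N$, and fix a set $S$ of $p$ good pairs. The Fejér kernel gives
$$\mathbf1_{z=0}\le\Big|\frac1J\sum_{k=0}^{J-1}e^{\mathrm ik\theta z}\Big|^2=\sum_{|k|<J}c_ke^{\mathrm ik\theta z},$$
where $c_k\ge0$, $\sum_kc_k=1$ and $c_0=1/J$. Multiply these inequalities over $S$ and take expectations. The terms involving $a_{x'}$ contribute a phase that depends only on $Y$. So
$$\Pr[z_e=0\text{ for all }e\in S]\le J^{-p}+\max_d\mathbb E_Y\big|\mathbb E_Xe^{\mathrm i\langle\theta d\circ Y,X\rangle}\big|,$$
where $d=\sum_{e\in S}k_ef_e$ and the integers $|k_e|<J$ are not all zero.

For each such $d$, we have $\|\theta d\|_\infty\le\theta pJ\le\lambda^{181}/\sqrt n\le L/\sqrt n$. Both $X$ and $Y$ are $L$-regular, since $\lambda\le L$. Lemma 2 and (15) bound the maximum by $C_0\exp(-\lambda^{98}/2)$. This is at most $J^{-p}$, because $p\log J\le\lambda^{97}$. A union bound over $S$ gives
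$$Q(\mathcal E)\le2\binom{m^2}pJ^{-p}\le2\Big(\frac6{\delta J}\Big)^p\le2\exp(-p).$$

By (F3),
$$D(P\|Q)\ge\delta^2m^2/8-2\ge\lambda^3m/8-2.$$
For large $n$ this contradicts (13). Hence (10) holds. $\blacksquare$

## C Proofs for Section 3.1

**Proof of Theorem 1.** Let $\lambda=n^\varepsilon$ be as in Theorem 2. Fix an equivalence class and a reference graph $G_0$ in it. We describe an arbitrary member $G$, with adjacency matrix $A$, by a short message.

For $t\in[n]^4$, let $U_t$ be the span of the indicator vectors of the stable colour classes of $G$ with marks $t$. The number of neighbours that a node has in each class depends only on its colour. So $AU_t\subseteq U_t$.

This marked copy is 1-WL-equivalent to some marked copy of $G_0$, and the two have the same neighbour counts between colours. Naming that copy of $G_0$ and listing the colour of every node of $G$ takes $O(n\log n)$ bits. These data determine $U_t$ and the restriction of $A$ to $U_t$.

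*Step 1: use every copy that reveals many new dimensions.* Start with $W=\{0\}$. While some $t$ satisfies $\dim(W+U_t)>\dim W+\lambda^2$, send the data above and replace $W$ by $W+U_t$. There are at most $n/\lambda^2$ steps, costing $O(n^2\log n/\lambda^2)$ bits in total. At the end, the decoder knows $W$ and the restriction of $A$ to $W$. Moreover,
$$\dim(W+U_t)\le\dim W+\lambda^2\qquad\text{for all }t.\tag{16}$$

Since $W$ is $A$-invariant and $A$ is symmetric, $W^\perp$ is also invariant. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors in $W^\perp$ whose eigenvalues have absolute value at least $\sqrt n/\lambda$. Send, using $n$ bits, the set
$$R=\{y:\Pi_{yy}>\lambda^{-4}\}.$$

*Step 2: the rows outside $R$ are cheap.* Decompose
$$A=A_W+A_{\rm hi}+A_{\rm mid}+A_{\rm lo}.$$
Here $A_W$ is the known part acting on $W$. The other terms collect the eigenvalues $\alpha$ on $W^\perp$ with, respectively,
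$$|\alpha|>\lambda\sqrt n,\qquad\sqrt n/\lambda\le|\alpha|\le\lambda\sqrt n,\qquad|\alpha|<\sqrt n/\lambda.$$

Since $\|A\|_F^2\le n^2$, the rank of $A_{\rm hi}$ is at most $n/\lambda^2$. Send its nonzero eigenvalues and corresponding orthonormal eigenvectors, rounded to multiples of $n^{-4}$. This costs $O(n^2\log n/\lambda^2)$ bits and specifies a matrix $\tilde A$ with $\|\tilde A-A_{\rm hi}\|\le1$.

Let $e_y$ be the standard basis vector of a node $y\notin R$. Then $|\Pi e_y|\le\lambda^{-2}$, so
$$|a_y-(A_W+\tilde A)e_y|\le1+\lambda\sqrt n\,|\Pi e_y|+\sqrt n/\lambda\le3\sqrt n/\lambda.$$
Rounding the known vector $(A_W+\tilde A)e_y$ to $\{0,1\}^n$ therefore makes at most $36n/\lambda^2$ errors. Listing the errors for all $y\notin R$ costs $O(n^2\log n/\lambda^2)$ bits.

*Step 3: the rows in $R$ form a coarse matrix.* Fix $u,v,w$. Let $C$ range over the level sets of $y\mapsto T(u,v,w,y)$ in $[n]$, and let $E_C=\operatorname{diag}(\mathbf1_C)$.

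Take any $x\in[n]$ and mark $t=(u,v,w,x)$. After one round of refinement, the colour of a node determines its adjacency to each mark. After two rounds, the colour of $y$ also determines $T(u,v,w,y)$. Hence the vectors $E_Ca_x/\sqrt{|C|}$ all lie in $U_t$.

These vectors are orthogonal and have norm at most one. As $\Pi$ vanishes on $W$, inequality (16) shows that their images under $\Pi$ span at most $\lambda^2$ dimensions. The matrix with these images as columns has operator norm at most one and rank at most $\lambda^2$. Therefore
$$\sum_C\frac{|\Pi E_Ca_x|^2}{|C|}\le\lambda^2.$$
Sum over $x$, and use $A^2\succeq(n/\lambda^2)\Pi$:
$$n\lambda^2\ge\sum_C\frac{\|\Pi E_CA\|_F^2}{|C|}\ge\frac n{\lambda^2}\sum_C\frac{\|\Pi E_C\Pi\|_F^2}{|C|}=\frac n{\lambda^2}\sum_C\frac1{|C|}\sum_{y,y'\in C}\Pi_{yy'}^2.$$
Keep only the terms with $y=y'\in R$. Writing $C(y)$ for the level set containing $y$, we obtain
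$$\sum_{y\in R}\frac1{|C(y)|}\le\lambda^{12}.$$

So at most $n/\lambda^7$ nodes of $R$ lie in level sets of size at most $n/\lambda^{19}$. There are at most $\lambda^{19}$ larger level sets. Thus the matrix $(a_y)_{y\in R}$ is $\lambda$-coarse. By Theorem 2, its position in a fixed list of all such matrices costs $O(n^2/\sqrt\lambda)$ bits.

The complete message determines $A$ and has length $O(n^{2-\varepsilon/2})$. The theorem follows with $c=\varepsilon/3$. $\blacksquare$

**Proof of Corollary 1.** Choose a DS-GNN that separates exactly the DS-WL classes of graphs on $[n]$, as in Section 2.1. Each of its outputs has at most $2^{n^{2-c}}$ preimages. This bounds the conditional entropy in (1). It also bounds the number of members of $\mathcal F$ that share an output with the first sample in (2). $\blacksquare$

## D Proofs for Section 3.3

**Proof of Proposition 1.** Let $d=2\lceil n/4\rceil$ and $\alpha=d/(n-1)$. By McKay and Wormald (1990), the number of $d$-regular graphs on $[n]$ is asymptotic to
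$$\sqrt2\,e^{1/4}\big(\alpha^\alpha(1-\alpha)^{1-\alpha}\big)^{\binom n2}\binom{n-1}d^n=2^{\binom n2-O(n\log n)}.$$
These graphs are all 1-WL-equivalent. Since $d\ge n/2$, each has diameter at most two. So every unmarked ego-network of depth at least two is the whole graph, and DS-WL does not separate them either. $\blacksquare$

**Proof of Proposition 2.** Given a Hadamard matrix $B$ of order $q$, form a bipartite graph on the nodes $r_i^\pm,c_j^\pm$. Join $r_i^a$ to $c_j^b$ when $B_{ij}=ab$. Distinct matrices give distinct labelled graphs. Call two nodes *antipodal* if they differ only in sign.

An ordered pair of nodes has one of five types: equal, antipodal, otherwise on the same side, adjacent, or nonadjacent on opposite sides. The number of pairs of each type depends only on $q$.

Mark a pair. Put the marks and their antipodes in singleton cells. Partition the remaining nodes by side and by adjacency to the marks. The following hold:

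- Each node is adjacent to exactly one node of every antipodal pair on the other side.
- Two nodes from different antipodal pairs on one side have $q/2$ common neighbours.
- Three nodes from different antipodal pairs on one side have $q/4$ common neighbours.

The first is immediate from the construction. The other two follow from pairwise orthogonality of the rows, and of the columns.

Together these facts determine the cell sizes, and the number of neighbours that each node has in each cell, from $q$, the type of the pair, and the node's own cell. By induction on rounds, marked copies of the same type are 1-WL-equivalent, whatever $B$ is. So all these graphs lie in one class for $\mathrm M_2$. Taking equal marks gives the statement for $\mathrm M_1$. $\blacksquare$
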